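# The Optimal Cost of Exact Correctors for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A corrector for a diffusion model is *exact* if it leaves the current noised distribution invariant. Lam et al. (2026) built one from the score alone, but its accept–reject step has a cost exponential in the squared length of the move. We determine what exactness must cost. We first prove a speed limit: a Markov kernel that queries only the score, and is exact whenever the score is $L$-Lipschitz, travels a distance $O(L^{-1/2})$ per query even on a Gaussian target. This covers Bernoulli factories, piecewise deterministic samplers and perfect samplers. We then give a corrector that attains this speed and is exact for every data distribution and noise level. As a result, the warm-start complexity of exact score-only MCMC on log-concave targets with condition number $\kappa$ is $\sqrt{\kappa d}$, up to a factor $\sqrt{\log\kappa}$. We also show that any Metropolis–Hastings decision for a diffusion marginal can be made exactly with $\widetilde O(\sqrt C)$ queries, where the previous bound was $2Ce^{2C}$.

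## 1 Introduction

Diffusion models generate data by following a learned score through a sequence of noise levels. Predictor–corrector samplers (Song et al., 2021) also run Langevin steps at each level, and discretising these steps introduces bias. A Metropolis–Hastings (MH) step would remove the bias, but it needs density ratios, which the model does not supply.

Lam et al. (2026) overcame this with a Bernoulli factory applied to a line integral of the score. Their corrector is exact, but it is affordable only for Langevin steps of size about $1/d$. They leave more efficient exact subroutines to future work. Meanwhile, score-only samplers that tolerate a tiny bias have become much faster (Chen et al., 2026a,b,c).

Can an exact method catch up with them? We show that it cannot, and we find the best that it can do. The table gives the number of score queries needed to mix from a warm start on a strongly log-concave target.

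| Method | Exact | Score queries |
|---|---|---|
| Two-coin corrector (Lam et al., 2026) | yes | $\widetilde O(\kappa(d+\sqrt\kappa))$ |
| Proximal bouncy particle sampler (Chen et al., 2026c) | no | $\widetilde O(\sqrt\kappa\,d^{1/4})$ |
| Algorithm 1 | yes | $O(\sqrt{\kappa d\log\kappa})$ |
| Any kernel that is exact for all $L$-Lipschitz scores | yes | $\Omega(\sqrt{\kappa d})$ |

The reason for the lower bound is that the density may drop across a thin shell, and the score reveals the drop only inside that shell. An exact kernel must therefore inspect most of the shells that it crosses, even when there is nothing to find.

The paper makes four contributions.

- We prove a speed limit for all exact score-only kernels (Theorem 3.1).
- We construct a corrector that is exact, and moves at this speed, for every data distribution and noise level (Theorem 3.3). Under a curvature bound, it makes the progress of time $T$ of the Langevin diffusion with $\widetilde O(\sqrt{LTd})$ queries (Theorem 5.1).
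- We reduce the cost of an exact MH or Barker decision from exponential to roughly square-root in the quantity $C$ of Lam et al. (Theorem 3.4).
- We show that the lower bound persists when exactness is required only for diffusion marginals, if scores are read to finite precision. In that model the square-root cost is also optimal up to logarithms (Theorem 3.5).

## 2 Background and Setup

### 2.1 Diffusion marginals

Let $\mathcal S_L$ be the set of smooth positive probability densities $p$ on $\mathbb R^d$ with $\nabla^2\log p\succeq-LI$. We write $s=\nabla\log p$ for the score. Every $p\in\mathcal S_L$ satisfies

$$\log p(x+u)\ge\log p(x)+\langle s(x),u\rangle-\tfrac L2\|u\|^2. \tag{1}$$

The class contains every smooth density with an $L$-Lipschitz score. It also contains every diffusion marginal $p=p_{\rm data}*\mathcal N(0,\sigma^2I)$, with $L=\sigma^{-2}$. Indeed, Tweedie's identity gives $\nabla^2\log p=\sigma^{-4}\Sigma-\sigma^{-2}I$, where $\Sigma$ is the posterior covariance of the data point. Variance-preserving marginals have this form after rescaling the data.

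### 2.2 Exact score-only kernels

A *score-only kernel* $K$ is a measurable randomised algorithm. It receives a point $X$, queries the score at $Q<\infty$ adaptively chosen points, and returns $Y$. It depends on the target only through the replies. We write $K_p$ for its transition kernel on the target $p$, and call $K$ *exact* on a class if $pK_p=p$ for every $p$ in the class.

Reversibility is not required. Any number of steps of an exact chain is one exact kernel. Chains with momentum are included, since the momentum can be drawn at the start and discarded at the end.

### 2.3 Measuring progress

For $X\sim p$, the Dirichlet form of a $p$-invariant kernel is

$$\mathcal E_K(f)=\tfrac12\,\mathbb E\big(f(Y)-f(X)\big)^2=\langle f,f-Kf\rangle_{L^2(p)}.$$

The ideal corrector is the Langevin semigroup $P_T=e^{T\mathcal L}$, where $\mathcal L=\Delta+\langle s,\nabla\rangle$. If $p$ has Poincaré constant at most $\kappa/L$, then

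$$\mathcal E_{P_T}(f)\ge(1-e^{-LT/\kappa})\operatorname{Var}_p f. \tag{2}$$

For an $m$-strongly log-concave target one may take $\kappa=L/m$. A law $\mu$ is *$M$-warm* if $\mu\le Mp$. Throughout, $O(\cdot)$ and $\lesssim$ hide universal constants.

### 2.4 The two-coin corrector

For a proposed move from $x$ to $y$, let $H$ be the ratio of proposal densities and let $R=Hp(y)/p(x)$. The MH rule accepts with probability $1\wedge R$, and Barker's rule with probability $R/(1+R)$. For a diffusion marginal, set

$$C=\tfrac12\langle s(y)-s(x),y-x\rangle+\sigma^{-2}\|y-x\|^2. \tag{3}$$

Lam et al. (2026, Lemma 3.2 and Proposition 3.5) implement Barker's rule with at most $2Ce^{2C}$ expected queries. On a Gaussian target, their formula for the cost equals $2Ce^{C}R/(1+R)$, so the exponential growth does occur.

## 3 Exact Correctors at Optimal Cost

### 3.1 A speed limit

For a smooth positive density $p$ and $\eta>0$, let $\mathcal B_\eta(p)$ consist of the densities proportional to $pe^\phi$, where $\phi\in C_c^\infty$ and $\|\nabla^2\phi\|_{\rm op}\le\eta$. Exactness on this neighbourhood limits the speed on $p$ itself (see proof in Appendix A).

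**Theorem 3.1.** *Let $K$ be a score-only kernel that is exact on $\mathcal B_\eta(p)$. Run it on the target $p$ from $X\sim p$. Then, for every integer $n\ge1$,*

$$\mathbb P\big(\sqrt\eta\,\|Y-X\|\ge4(n+2),\ Q\le n/2\big)\le2^{-n}. \tag{4}$$

*In particular, $\sqrt\eta\;\mathbb E\|Y-X\|\le8\,\mathbb EQ+16$.*

*If exactness is weakened to $qK_q\le Mq$ for all $q\in\mathcal B_\eta(p)$, then (4) holds with $M2^{-n}$ on the right.*

**Corollary 3.2.** *Let $K$ be exact for all smooth targets with an $L$-Lipschitz score. Let $\kappa\ge2$ and $p=\mathcal N(0,(\kappa/L)I)$, and run $K$ on $p$ from $X\sim p$.*

1. *If $\mathbb E\|Y-X\|^2\ge\gamma\kappa d/L$, then $\mathbb EQ\ge\gamma^{3/2}\sqrt{\kappa d}/80-2$.*
2. *If $\|\mu K_p-p\|_{\rm TV}\le1/4$ for every $2$-warm $\mu$, then $\mathbb EQ\ge\sqrt{\kappa d}/1500-2$.*

*If $K$ is exact only for targets with $\frac12I\preceq-\nabla^2\log p\preceq\frac32I$, both conclusions hold with $\kappa=L=1$.*

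Three further consequences follow.

- **Densities are more powerful than scores.** The independence MH sampler with proposal $p$ is exact for every target. It mixes on $p$ with one density ratio, while a score-only kernel needs order $\sqrt{\kappa d}$ queries.
- **Standard step sizes are costly.** On a standard Gaussian, the optimally tuned Metropolis-adjusted Langevin algorithm moves a distance of order $d^{1/3}$ per step (Roberts and Rosenthal, 1998). Any score-only implementation that is exact on $\mathcal B_{1/2}(p)$ needs $\Omega(d^{1/3})$ queries per step.
- **Some prior bound is necessary.** If $K$ is exact for all smooth positive densities, let $\eta\to\infty$ and then $n\to\infty$ in (4). This gives $Y=X$ almost surely.

### 3.2 A corrector that attains the limit

Our corrector is a leapfrog integrator in which each step follows an elliptical arc. Random reflections along the arc make up for the error in the force. This adapts the half-turn move of Chen et al. (2026c).

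> **Algorithm 1: one sweep**
>
> **Input:** position $x$, velocity $v$, step size $\delta$.
>
> 1. Set $y=x+\delta v$ and $c=y+\delta^2s(y)$. Draw $w\sim\mathcal N(0,I)$.
> 2. For a time $\pi$, evolve $\dot x=\delta w$ and $\dot w=(c-x)/\delta$. With $r=\delta(s(y)-s(x))$, replace $w$ by $w-2\langle r,w\rangle r/\|r\|^2$ at rate $\langle r,w\rangle_+$.
> 3. Return the position $x$ and the velocity $(x-y)/\delta$.

If no reflection occurs, a sweep is a leapfrog step of size $2\delta$.

To simulate the reflections exactly, we need a bound on their rate that never fails. Given the current $(x,w)$, define for $\alpha\in\mathbb R^2$

$$z(\alpha)=c+\alpha_1(x-c)+\alpha_2\delta w,$$

$$h(\alpha)=\log p(z(\alpha))-\langle s(y),z(\alpha)-c\rangle+\tfrac L2\|z(\alpha)-c\|^2.$$

The function $h$ is convex, and one score query gives $\nabla h(\alpha)$. Let $\mathcal H=\|x-c\|^2+\delta^2\|w\|^2$. Until the next reflection, the rate is at most

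$$\Lambda=4\max_{\beta\in\{(\pm3,0),(0,\pm3)\}}\|\nabla h(\beta)\|+L\mathcal H. \tag{5}$$

We propose reflection times at rate $\Lambda$ and keep each with probability $\langle r,w\rangle_+/\Lambda$. We compute $\Lambda$ at the start of a sweep and again after each reflection.

Starting from $x_0$ and an independent $v\sim\mathcal N(0,I)$, a sequence of $n$ sweeps traces a path $(x_t)_{0\le t\le n\pi}$. It has the following properties (see proof in Appendix B).

**Theorem 3.3.** *Let $p\in\mathcal S_L$ and $\delta^2\le1/(Ld)$.*

1. *If $x_0\sim p$, then $x_t\sim p$ for every $t$.*
2. *If $x_0\sim\mu$, then $n$ sweeps use $O\big(n\sqrt{1+\chi^2(\mu\|p)}\big)$ queries in expectation.*
3. *If $x_0\sim p$ and $n\delta\le1/(56\sqrt L)$, then $\mathbb E\|x_{n\pi}-x_0\|^2\ge n^2\delta^2d$.*

For a diffusion marginal, take $\delta=\sigma/\sqrt d$. Then $O(n)$ queries move the sample a root-mean-square distance of at least $n\sigma$, up to distances of order $\sigma\sqrt d$, which is the size of the noise. Nothing is assumed about the data.

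### 3.3 Exact Metropolis–Hastings decisions

One may prefer to keep a given proposal and only speed up its accept–reject step. Along a line, the log density of a diffusion marginal is a quadratic plus a cumulant generating function. Wherever the derivative of the latter increases only a little, it has a bounded analytic extension, so quadrature has a known error bound. This gives the next result (see proof in Appendix C).

**Theorem 3.4.** *Let $p$ be any diffusion marginal, let $x,y\in\mathbb R^d$, and let $C$ be as in (3).*

1. *For $\varepsilon\in(0,1]$ and $\ell=\log((2+C)/\varepsilon)$, a deterministic algorithm computes $\log(p(y)/p(x))$ to within $\varepsilon$ using $O((\sqrt C+\ell)\ell)$ queries.*
2. *For any $H>0$, the MH decision and the Barker decision can each be made exactly with $O((1+\sqrt C)\log(2+C))$ expected queries.*

The transition kernel is unchanged, so any existing guarantee for an MH algorithm carries over to score-only access.

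### 3.4 Finite precision

The perturbed targets in Theorem 3.1 are not diffusion marginals. Marginals are analytic, so an infinitely precise reply carries information about distant regions. We now show that this does not help an algorithm that reads finitely many digits.

In the *finite-precision model*, a query is a pair $(z,b)$ with $b\ge1$. The reply $\hat s(z,b)$ lies within $\sqrt Le^{-b}$ of $s(z)$, and exactness must hold for every measurable $\hat s$ with this property. The *work* of a run is $W=\sum_i\sqrt{b_i}$, where the sum is over its queries. The following is proved in Appendix D.

**Theorem 3.5.** *Fix $\sigma$, let $L=\sigma^{-2}$ and $\kappa\ge2$, and let $p=\mathcal N(0,\kappa\sigma^2I)$. There is a universal $a>0$ such that the following hold for runs on $p$ with error-free replies.*

1. *Let $K$ be a finite-precision kernel that is exact for all diffusion marginals at noise level $\sigma$. If $X\sim p$ and $\mathbb E\|Y-X\|^2\ge\gamma\kappa\sigma^2d$, then $\mathbb EW\ge a\gamma^2\sqrt{\kappa d}-1$.*
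2. *Let a finite-precision procedure make the exact MH or Barker decision for all these marginals. If $\|x\|=\|y\|$ and $H=1$, then $\mathbb EW\ge a\sqrt C-1$.*

Both of our algorithms can be run in this model with only logarithmic overhead (Appendices C and E.3).

## 4 Related work

**Bernoulli factories.** The two-coin algorithm used by Lam et al. (2026) is due to Gonçalves et al. (2017). Theorem 3.4 instead refines deterministic bounds until a decision is reached, as in Devroye (1986) and Łatuszyński et al. (2011). Its partition of a convex function into a square-root number of pieces is related to the cooling schedules of Štefankovič et al. (2009).

**High-accuracy score-only sampling.** Chen et al. (2026a,b) clip the estimator in a rejection sampler, which leaves a very small bias. The closest algorithm to ours is the proximal bouncy particle sampler of Chen et al. (2026c), from which we take the half-turn construction. Its implementation is approximate. We add the rate bound (5), which is valid for every data distribution, its cost analysis, and a comparison with the Langevin diffusion that needs neither convexity nor isoperimetry.

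**Piecewise deterministic samplers.** Step 2 of Algorithm 1 is a Boomerang process (Vanetti et al., 2017; Bierkens et al., 2020). For the bouncy particle sampler (Bouchard-Côté et al., 2018), Lu and Luo (2026) prove a cold-start bound of $\widetilde O(\sqrt\kappa d^2)$. For the zigzag sampler, Lu and Wang (2022a) prove a warm-start bound of about $d^{3/2}$ partial derivatives, and with a score network each of these costs a full query. The test function in our convergence proof comes from hypocoercivity theory (Dolbeault et al., 2015; Lu and Wang, 2022b; Cao et al., 2023).

**Lower bounds.** Xun and Price (2026) and Wang and Zhang (2026) bound the cost of generating a sample from inexact scores. Our kernels receive a perfect sample and correct scores. For approximate sampling of well-conditioned targets, $O_\varepsilon(d^\varepsilon)$ first-order queries suffice for every $\varepsilon>0$ (OpenAI, 2026). Hiding a perturbation where an algorithm does not look is a classical device, and Zhang et al. (2020) prove a related lower bound for exact minibatch MH tests. Theorem 3.1 assumes only invariance and no accept–reject structure.

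## 5 Convergence guarantees

We now show that the movement in Theorem 3.3 translates into mixing. Given $T\ge1/L$, set

$$k=2+\lceil\log_2(LT)\rceil,\qquad\delta=(kLd)^{-1/2},\qquad n=\lceil\sqrt T/\delta\rceil.$$

Let $K_T$ be the kernel that returns $x_\tau$. Here $\tau=0$ with probability $1/2$, $\tau=n\pi$ with probability $1/4$, and otherwise $\tau$ is uniform on $[0,n\pi]$. By Theorem 3.3, $K_T$ is exact on $\mathcal S_L$. From any start with $\chi^2\le1$, it uses $O(\sqrt{LTd\log(eLT)})$ expected queries. It compares with the ideal corrector as follows (see proof in Appendix E).

**Theorem 5.1.** *Let $p\in\mathcal S_L$ satisfy $\nabla^2\log p\preceq T^{-1}I$. Then, for every $f\in L^2(p)$,*

$$\|f\|^2-\|K_Tf\|^2\ \ge\ \mathcal E_{K_T}(f)\ \ge\ 10^{-4}\,\mathcal E_{P_T}(f).$$

With $T=1/L$, the theorem applies to every smooth target with an $L$-Lipschitz score, however multimodal. In that case $O(\sqrt d)$ queries do the work of the Langevin diffusion over time $1/L$. For a log-concave target, every $T\ge1/L$ is allowed.

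**Corollary 5.2.** *Let $\kappa\ge2$. Consider kernels that are exact on $\mathcal S_L$ and take every $2$-warm start to within $1/4$ of $p$ in total variation, for every log-concave $p\in\mathcal S_L$ with Poincaré constant at most $\kappa/L$. The least worst-case expected number of queries $\mathsf Q(d,\kappa)$, over these targets and starts, satisfies*

$$\frac{\sqrt{\kappa d}}{1500}-2\ \le\ \mathsf Q(d,\kappa)\ \lesssim\ \sqrt{\kappa d\log\kappa}.$$

*Accuracy $\varepsilon\le1/4$ is reached with $O(\sqrt{\kappa d\log\kappa}\,\log(1/\varepsilon))$ expected queries.*

*Proof.* The lower bound is Corollary 3.2, since $p$ is itself $2$-warm. For the upper bound, take $T=\kappa/L$. By (2) and Theorem 5.1, the norm of $K_T$ on mean-zero functions is at most a universal constant below one. The same holds for its adjoint, so each application contracts $\chi^2$ by a constant factor. A $2$-warm start has $\chi^2\le1$, so the cost bound applies to every application. ∎

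## 6 Conclusion

Exact score-only MCMC pays one query for each distance $L^{-1/2}$ that it travels, and this rate is attainable for every diffusion marginal. The resulting complexity is of order $\sqrt{\kappa d}$, up to a factor $\sqrt{\log\kappa}$.

The work has several limitations. Like Lam et al., we assume access to the true score. Exactness and the cost bound need no assumption on the data, but Theorem 5.1 needs two-sided curvature bounds. The constants are not optimised, and we report no experiments. The optimal cost remains open when replies have infinite precision and exactness is required only for diffusion marginals.

## A Proofs for the speed limit

### A.1 Proof of Theorem 3.1

Rescale space so that $\eta=1$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $|\chi''|\le5$. One obtains it by slightly compressing and mollifying the piecewise quadratic step, whose second derivative is $\pm4$. Note that $\chi'\le5/2$.

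Partition $\mathbb R^d$ into countably many Borel cells of diameter at most $4$. Fix a cell $B$ and a point $o\in B$. For $j\ge1$, let

$$S_j=\{z:4j<\|z-o\|<4(j+1)\},\qquad\phi_j(z)=\tfrac{16}5\big(\chi(\|z-o\|/4-j)-1\big).$$

The function $\phi_j$ equals $-16/5$ on $B$ and vanishes when $\|z-o\|\ge4(j+1)$. Its gradient vanishes off $S_j$. Its Hessian has a radial eigenvalue of size at most $1$ and tangential eigenvalues of size at most $2/\|z-o\|\le1/2$.

The shells are disjoint. Hence, for each $J\subseteq\{1,\dots,n\}$, the density $p_J\propto pe^{\phi_J}$ with $\phi_J=\sum_{j\in J}\phi_j$ lies in $\mathcal B_1(p)$.

For the run on $p$, let $E_J$ be the event that $Y\in B$, that $\|X-o\|\ge4(n+1)$, and that no query falls in $\bigcup_{j\in J}S_j$. On $E_J$, the run on $p_J$ with the same start and random seed receives the same replies, so it also ends in $B$. Moreover, $\phi_J(X)=0$ on $E_J$. Therefore

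$$\mathbb P(E_J)\le\int p(x)e^{\phi_J(x)}K_{p_J}(x,B)\,dx\le M\int_Bpe^{\phi_J}=Me^{-16|J|/5}\,p(B),$$

where $M=1$ for an exact kernel.

Suppose that $Y\in B$, $\|Y-X\|\ge4(n+2)$ and $Q\le n/2$. Then $E_J$ occurs for some $J$ with $|J|\ge n/2$. A union bound gives probability at most $M2^ne^{-8n/5}p(B)\le M2^{-n}p(B)$. Summing over cells proves (4).

Finally,

$$\tfrac14\|Y-X\|\le3+\sum_{n\ge1}\mathbf 1\{\|Y-X\|\ge4(n+2)\}.$$

At most $2Q$ indices satisfy $n<2Q$. By (4), the remaining indices contribute at most $1$ in expectation. Thus $\mathbb E\|Y-X\|\le8\,\mathbb EQ+16$. ∎

### A.2 Proof of Corollary 3.2

In both settings $K$ is exact on $\mathcal B_{L/2}(p)$. Writing $Z=\|Y-X\|$, we get $\mathbb EQ\ge\sqrt{L/2}\,\mathbb EZ/8-2$. Put $T=\kappa/L$.

For the first claim, $X$ and $Y$ both have law $p$, so $\mathbb EZ^4\le16\,\mathbb E\|X\|^4\le48T^2d^2$. Hölder's inequality gives

$$\mathbb EZ\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\gamma^{3/2}\sqrt{Td}}7.$$

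For the second claim, the start $\mu=2p\,\mathbf 1\{x_i>0\}$ gives $\mathbb P(X_i>0>Y_i)\ge1/8$. Since $\mathbb P(0<X_i<\sqrt T/8)\le1/16$, it follows that $\mathbb E|Y_i-X_i|\ge\sqrt T/128$. Hence $\mathbb EZ\ge d^{-1/2}\sum_i\mathbb E|Y_i-X_i|\ge\sqrt{Td}/128$. ∎

## B Proof of Theorem 3.3

Rescale so that $L=1$, and write $\varphi$ for the standard Gaussian density. During a sweep, define $v_t=(y-x_t)/\delta$. Then $\dot v=-w$ and $\dot w=v+\delta s(y)$, and step 3 changes the sign of $v$.

### B.1 Validity of the rate bound

Between reflections, $x_\theta=z(\alpha)$ with $\alpha=(\cos\theta,\sin\theta)$. Both the flow and the reflections conserve $\mathcal H$. Hence a sweep stays in a compact set and has finitely many reflections almost surely. Also,

$$\langle r,w_\theta\rangle=-\tfrac{d}{d\theta}h(\alpha)+\langle x_\theta-c,\delta w_\theta\rangle\le\|\nabla h(\alpha)\|+\mathcal H.$$

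One of the four points $\beta$ in (5) satisfies $\langle\nabla h(\alpha),\beta\rangle\ge2\|\nabla h(\alpha)\|$. For this point, monotonicity of $\nabla h$ gives

$$\|\nabla h(\alpha)\|\le\langle\nabla h(\alpha),\beta-\alpha\rangle\le\langle\nabla h(\beta),\beta-\alpha\rangle\le4\|\nabla h(\beta)\|.$$

So (5) bounds the rate, and the thinning is exact.

### B.2 Invariance

Let $(x,v,w)\sim p\otimes\varphi\otimes\varphi$ and condition on $y$. The density of $(x,w)$ is then

$$\nu(x,w)\propto\exp\big(-V(x)-\mathcal H/(2\delta^2)\big),\qquad V(x)=\langle s(y),x\rangle-\log p(x).$$

Along any path, $\frac d{dt}V(x_t)=\langle r,w\rangle$.

Fix reflection times $0<t_1<\dots<t_j<t$. The map $(x_0,w_0)\mapsto(x_t,w_t)$ is a bijection that preserves Lebesgue measure and $\mathcal H$. Given the starting point, these times have density

$$\prod_{i=1}^j\langle r,w_{t_i-}\rangle_+\ \exp\Big(-\int_0^t\langle r,w\rangle_+\Big).$$

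The reversed path $u\mapsto(x_{t-u},-w_{t-u})$ is a path of the same kind. It has the same product, because a reflection changes the sign of $\langle r,w\rangle$. Its integral is $\int_0^t\langle r,w\rangle_-$, and the two integrals differ by $V(x_t)-V(x_0)$.

Thus $\nu(x_0,w_0)$ times the forward density equals $\nu(x_t,w_t)$ times the reversed density. The reversed densities, summed over $j$ and integrated over the times, total one. Hence $(x_t,w_t)\sim\nu$.

Changing the sign of $v$ and redrawing $w$ also preserve the product law. Therefore

$$(x_t,v_t,w_t)\sim p\otimes\varphi\otimes\varphi\quad\text{for every }t. \tag{6}$$

### B.3 Cost

**Lemma B.1.** *For $p\in\mathcal S_1$, there is a function $G\ge0$ with $\mathbb E_pe^{G^2/4}=2^{d/2}$ and*

$$\|s(x+u)\|\le G(x)+3\|u\|\quad\text{for all }x,u.$$

*Proof.* Set $G(x)^2=4\log\big((p*\varphi)(x)/p(x)\big)+2d\log2$, which gives the stated moment. Apply (1) at the point $x+u$ and integrate against $\varphi(\cdot-x)$. This yields

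$$(p*\varphi)(x)\ge2^{-d/2}\,p(x+u)\exp\big(\tfrac14\|s(x+u)-u\|^2-\tfrac12\|u\|^2\big).$$

Taking $u=0$ shows that $G(x)^2\ge\|s(x)\|^2$. Bounding $p(x+u)$ below by (1) then gives $\|s(x+u)-u\|^2\le(G(x)+2\|u\|)^2$. ∎

Between reflections, the function $h$ built from the current state changes only by a rotation of $\alpha$. For a convex function, the gradient on the circle of radius $3$ is bounded by the oscillation on the disc of radius $4$. The proposal rate in force at any time is therefore at most

$$\Lambda^*=8\max_{\alpha\in\{\pm4\}^2}\big(h(\alpha)-h(0)\big)+\mathcal H,$$

evaluated at the current state. We show that $\Lambda^*$ is $O(1)$ in $L^2$ under (6).

Let $S=1+G(x)+\|v\|+\|w\|$. Lemma B.1 gives $\mathbb ES^4\lesssim d^2$, so $\delta^2S^2$ is $O(1)$ in $L^2$. It also gives $\|s(y)\|\le3S$.

Write $\ell(u)=\log p(x+u)-\log p(x)$. Suppose that $u=\delta(a_1v+a_2w)$ with constants $|a_i|\le5$. Then $\mathbb Ee^{\ell(u)}=1$, which controls the positive part of $\ell(u)$, and (1) controls its negative part. So $\ell(u)$ is $O(1)$ in $L^2$.

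For fixed $\alpha\in[-4,4]^2$, we have $z(\alpha)=x+u+(1-\alpha_1)\delta^2s(y)$ for such a $u$. By Lemma B.1,

$$|\ell(z(\alpha)-x)-\ell(u)|+\|z(\alpha)-c\|^2+\mathcal H\lesssim\delta^2S^2.$$

The remaining term $\langle s(y),z(\alpha)-c\rangle$ is a bounded linear combination of $\delta^2\|s(y)\|^2$, $\delta\langle s(y),w\rangle$ and $\delta\langle s(y),v\rangle$. The first two are $O(1)$ in $L^2$, using that $w$ is independent of $y$. So is the third, because (1) at $y$ gives

$$\ell(\delta v)-\tfrac12\delta^2\|v\|^2\le\delta\langle s(y),v\rangle\le\ell(2\delta v)-\ell(\delta v)+\tfrac12\delta^2\|v\|^2.$$

Each sweep and each proposed reflection costs at most five queries. From $x_0\sim\mu$, the expected number of proposals is at most $\int_0^{n\pi}\mathbb E_p\big[\frac{d\mu}{dp}(x_0)\Lambda^*_t\big]dt$. The Cauchy–Schwarz inequality proves the second claim.

### B.4 Movement

Let $\theta=t\bmod\pi$ and define the momentum $\rho_t=v_t\cos\theta+w_t\sin\theta$. It is continuous from one sweep to the next. Between reflections, $\dot\rho=\delta s(y)\sin\theta$.

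Write $\hat r=r/\|r\|$ and $\xi=1-2\langle\hat r,w\rangle_+^2$, with $\xi=0$ if $r=0$. Adding the compensator of the jumps shows that $\rho_t$, minus the integral of

$$\delta\sin\theta\,\big[s(x)+\xi\,(s(y)-s(x))\big], \tag{7}$$

is a martingale. Integrability follows from (6) and Lemma B.1. Given $(x,v)$, the variable $\xi$ has mean $0$ and second moment at most $5$.

By Jensen's inequality, $\mathbb EG^2\le2d\log2$. Lemma B.1 then bounds the $L^2$ norm of (7) by $14\delta\sqrt d\sin\theta$. So, for $t\le n\pi$,

$$\mathbb E\langle\rho_0,\rho_t\rangle\ge d-28n\delta d\ge d/2.$$

Sweep $j$ displaces $x$ by $\delta(\rho_{(j-1)\pi}+\rho_{j\pi})$. Hence $\mathbb E\langle\rho_0,x_{n\pi}-x_0\rangle\ge n\delta d$. Since $\mathbb E\|\rho_0\|^2=d$, the Cauchy–Schwarz inequality proves the third claim. ∎

## C Proof of Theorem 3.4

Take $\sigma=1$ and $v=y-x$. Define

$$\psi(u)=\log\frac{p(x+uv)}{p(x)}+\frac{u^2}2\|v\|^2=\log\mathbb Ee^{u\langle X_0-x,v\rangle},$$

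where $X_0$ follows the posterior law of the data point given $x$. One query gives $\psi'(u)$. We need $\psi(1)=\int_0^1\psi'$.

The function $\psi'$ is nondecreasing. Its increase $\Delta$ on $[0,1]$ satisfies $\Delta+\|v\|^2=2C$. For an interval $I$, let $I^*$ be the interval with the same centre and eight times the length. Let $A(I)$ be $|I^*|$ times the increase of $\psi'$ on $I^*$.

**Lemma C.1.** *If $A(I)\le1$, then the $q$-point Gauss–Legendre rule computes $\int_I\psi'$ to within $4^{1-q}$.*

*Proof.* Map $I^*$ affinely onto $[-1,1]$ and subtract the tangent of $\psi$ at the centre. Neither step changes $A(I)$ or the quadrature error. The new function is $\tilde\psi(t)=\log\mathbb Ee^{t\zeta}$ for a centred variable $\zeta$, and $\tilde\psi'(1)-\tilde\psi'(-1)\le1/2$.

The values $\tilde\psi(\pm1)$ are nonnegative and sum to at most $1/2$. Hence $\mathbb Ee^{|\zeta|}\le1+e^{1/2}\le3$. For complex $|t|\le1/2$,

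$$|\mathbb Ee^{t\zeta}-1|\le|t|^2\,(\mathbb Ee^{|\zeta|}-1)\le\tfrac12.$$

So $\tilde\psi$ is analytic and bounded by $1$ on this disc, and its $j$th Taylor coefficient has size at most $2^j$. On $[-1/8,1/8]$, the function $\tilde\psi'$ is therefore within $\sum_{j>2q}j2^j8^{1-j}\le8\cdot4^{-q}$ of a polynomial of degree $2q-1$. The rule is exact for that polynomial and has positive weights, so its error is at most $2\cdot\frac14\cdot8\cdot4^{-q}$. ∎

We allow each computed value of $\psi'$ an error of $\varepsilon/8$. Precision $b=O(\ell)$ achieves this, so the proof also covers the finite-precision model.

**The partition.** Call $I$ *good* if $I^*\subseteq[0,1]$ and the computed value of $A(I)$ is at most $3/4$. The test takes two queries, and a good interval has $A(I)\le1$. Starting from $[0,1]$, bisect every interval that is not good. Stop at depth $m=\lceil\log_2(4(\hat\Delta+1)/\varepsilon)\rceil=O(\ell)$, where $\hat\Delta$ is the computed value of $\Delta$.

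At depth $j$, at most eight intervals fail because $I^*\not\subseteq[0,1]$. Any other failure has $A(I)>1/2$, so $\psi'$ increases by more than $2^j/16$ on $I^*$. The interiors of the intervals $I^*$ at one depth overlap at most eight times. The number of failures at depth $j$ is therefore at most

$$8+\min\{2^j,\ 128\Delta2^{-j}\}.$$

Summing over $j$ shows that the tree has $N=O(\ell+\sqrt C)$ nodes.

**The quadrature.** On good leaves, use Lemma C.1 with $q=\lceil\log_4(16N/\varepsilon)\rceil=O(\ell)$. Their total error is at most $\varepsilon/4$. On the other leaves use the midpoint rule, whose total error is at most $2^{-m}\Delta\le\varepsilon/4$ by monotonicity. All weights are positive and sum to one, so evaluation errors add at most $\varepsilon/8$. This proves the first claim.

**The decision.** Draw $U$ uniformly from $(0,1)$. Set $\Theta=\log(U/H)$ for MH, or $\Theta=\log\big(U/((1-U)H)\big)$ for Barker. The exact rule accepts when $\log(p(y)/p(x))\ge\Theta$.

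Apply the first claim with $\varepsilon=2^{-j}$ for $j=1,2,\dots$, until the estimate differs from $\Theta$ by more than $2^{-j}$. The comparison is then certain. Since $\Theta$ has density at most one, stage $j+1$ is reached with probability at most $2^{2-j}$. Summing the costs against these probabilities proves the second claim. ∎

## D Proof of Theorem 3.5

Take $\sigma=1$. The target $p$ is the marginal of the data law $\mathcal N(0,(\kappa-1)I)$. Its posterior given $z$ is $\mathcal N(\alpha z,\alpha I)$, where $\alpha=1-1/\kappa\ge1/2$. Below, $a_1,a_2\ge1$ are universal constants.

**Perturbed data.** Fix a unit vector $e$ and $t_0\in\mathbb R$, and set $t(z)=\sqrt\alpha\langle z,e\rangle-t_0$. For a finite set $J\subset\mathbb Z$, let

$$\beta(t)=\exp\big(-4\,\#\{j\in J:j<t\}\big),\qquad\omega(t)=\mathbb E\beta(t+Z),\quad Z\sim\mathcal N(0,1).$$

Reweight the data density at $x_0$ by $\beta(\langle x_0,e\rangle/\sqrt\alpha-t_0)$. The new marginal is $p_J(z)\propto p(z)\,\omega(t(z))$.

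The ratio $\beta(t+Z)/\beta(t)$ lies between $e^{-4(|Z|+1)}$ and $e^{4(|Z|+1)}$. It equals one when $|Z|<\operatorname{dist}(t,J)$. Since $\omega'(t)=\mathbb E[Z(\beta(t+Z)-\beta(t))]$, we obtain

$$a_1^{-1}\le\omega/\beta\le a_1,\qquad|\omega'(t)/\omega(t)|\le a_1e^{-\operatorname{dist}(t,J)^2/4}.$$

Say that a query $(z,b)$ *touches* $j$ if $|t(z)-j|\le a_2\sqrt b$. For $a_2$ large enough, the score of $p$ is a valid reply for $p_J$ to any query that touches no element of $J$. Equip $p_J$ with the oracle that gives this reply to such queries and the true score to all others. A run touches at most $3a_2W$ integers.

**First claim.** Partition space into cells of diameter at most $\epsilon\le1$. For a cell $B$, choose a nonzero $o\in B$, put $e=o/\|o\|$, and choose $t_0$ so that $t(o)=n+2$.

Suppose that $Y\in B$ and $\langle Y-X,e\rangle\ge2(n+3)$. Then $t(X)\le0$, while $t>n$ on $B$. For $J\subseteq\{1,\dots,n\}$, the argument of Appendix A.1 shows that this happens with $J$ untouched with probability at most $a_1^2e^{-4|J|}p(B)$. If $W\le n/(6a_2)$, then at least $n/2$ of these integers are untouched. A union bound over $J$ and $B$ gives

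$$\mathbb P\big(\langle Y-X,e\rangle\ge2(n+3),\ W\le n/(6a_2)\big)\le a_1^2\,2^{-n},$$

where $e$ is now the direction of the cell containing $Y$.

Sum over $n$ as in Appendix A.1, and let $\epsilon\to0$ using Fatou's lemma. For $A=\langle Y-X,Y/\|Y\|\rangle_+$, this gives $\mathbb EA\lesssim1+\mathbb EW$. Since $X$ and $Y$ both have law $p$,

$$\tfrac12\gamma\kappa d\le\mathbb E\langle Y-X,Y\rangle\le(\mathbb EA)^{1/2}\big(\mathbb E[A\|Y\|^2]\big)^{1/2}\le(\mathbb EA)^{1/2}\big(6(\kappa d)^{3/2}\big)^{1/2}.$$

Hence $\mathbb EA\ge\gamma^2\sqrt{\kappa d}/24$, which proves the claim.

**Second claim.** We may assume $x\ne y$. Take $e=(y-x)/\|y-x\|$ and $t(x)=0$. Here $C\le\|y-x\|^2$, so $t(y)\ge\sqrt C/2$.

Fix a constant integer $m$ with $a_1^2e^{-4m}\le1/4$. Let $J$ be any block of $m$ consecutive integers in $(0,t(y))$. The ratio $R$ equals $1$ under $p$ and is at most $1/4$ under $p_J$. For either rule, the two acceptance probabilities differ by at least $1/4$. So the run on $p$ must touch $J$ with probability at least $1/4$.

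Summing over disjoint blocks gives $3a_2\,\mathbb EW\ge\frac14\big((t(y)-1)/m-1\big)$. Thus $\sqrt C\lesssim1+\mathbb EW$. ∎

## E Convergence analysis

Rescale so that $L=1$. Put $\lambda=1/T\le1$, $U=-\log p$ and $A=\nabla^2U+\lambda I$. Then $\|\nabla^2U\|_{\rm op}\le1$ and $0\preceq A\preceq2I$. In this appendix, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the $L^2$ norm.

We use two standard facts (Bakry et al., 2014). The space $C_c^\infty$ is a core for the self-adjoint operator $\mathcal L$ on $L^2(p)$. Bochner's formula states that

$$\tfrac12\mathcal L|\nabla g|^2-\langle\nabla g,\nabla\mathcal Lg\rangle=\Gamma_2(g):=|\nabla^2g|^2+\langle\nabla g,\nabla^2U\,\nabla g\rangle.$$

Integrating it gives, for $g$ in the domain of $\mathcal L$,

$$D(g):=\lambda\|\nabla g\|^2+\|\mathcal Lg\|^2=\|\nabla^2g\|^2+\mathbb E\langle\nabla g,A\nabla g\rangle. \tag{8}$$

### E.1 The error in the force

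**Lemma E.1.** *Let $(x,v)\sim p\otimes\varphi$ and $g\in C_c^\infty$. Then*

$$\mathbb E\langle s(x+\delta v)-s(x),\nabla g(x)\rangle^2\le22\,D(g).$$

*Proof.* Define

$$\phi(x)=\frac1d\,\mathbb E_v\Big[|v|^2\int_0^1\big(U(x+u\delta v)-U(x)\big)\,du\Big].$$

The linear term of Taylor's formula vanishes by symmetry, so $|\phi|\le\delta^2(d+2)/6\le1/2$. The first two derivatives of $\phi$ are bounded. The matrix $\bar A=A+\nabla^2\phi$ is an average of translates of $A$, so $0\preceq\bar A\preceq2I$. Let $q(g)=\mathbb E\langle\nabla g,\bar A\nabla g\rangle$.

We have

$$s(x)-s(x+\delta v)=\delta\int_0^1A(x+u\delta v)\,v\,du-\lambda\delta v,$$

and $\langle Av,F\rangle^2\le2|v|^2\langle F,AF\rangle$ for every vector $F$. Therefore

$$\mathbb E\langle s(x+\delta v)-s(x),\nabla g\rangle^2\le4\delta^2d\,q(g)+2\delta^2\lambda^2\|\nabla g\|^2\le\tfrac4k\,q(g)+2D(g).$$

It remains to prove that $q(g)\le5kD(g)$.

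Integration by parts and Bochner's formula give, for $g\in C_c^\infty$,

$$\mathbb E\langle\nabla g,\nabla^2\phi\,\nabla g\rangle=\mathbb E\big[\phi\,(\Gamma_2(g)-(\mathcal Lg)^2)\big]-2\,\mathbb E\big[\mathcal Lg\,\langle\nabla\phi,\nabla g\rangle\big].$$

By (8), this identity extends to the domain of $\mathcal L$. If also $\nabla\mathcal Lg\in L^2(p)$, one more integration by parts turns the right side into

$$\mathbb E\big[\phi\,\big(\Gamma_2(g)+(\mathcal Lg)^2+2\langle\nabla g,\nabla\mathcal Lg\rangle\big)\big].$$

Since $\mathbb E|\Gamma_2(g)|\le2D(g)$ by (8), we obtain

$$q(g)\le3D(g)+\|\nabla g\|\,\|\nabla\mathcal Lg\|. \tag{9}$$

Split the spectrum of $-\mathcal L$ into $k$ bands: $[0,\lambda)$, the dyadic bands that partition $[\lambda,1)$, and $[1,\infty)$. Suppose that $g$ has its spectrum in one band.

- On $[0,\lambda)$, the last term of (9) is at most $\lambda\|\nabla g\|^2\le D(g)$.
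- On a dyadic band, it is at most $\sqrt2\,\|\mathcal Lg\|^2\le\sqrt2\,D(g)$.
- On $[1,\infty)$, we have directly $q(g)\le2\|\nabla g\|^2\le2D(g)$.

So $q\le5D$ on each band. The function $\sqrt q$ is a seminorm, and $D$ is additive over bands. The Cauchy–Schwarz inequality gives $q\le5kD$. ∎

### E.2 Proof of Theorem 5.1

Start from $x_0\sim p$. For $g\in C_c^\infty$, let $\Phi_t=\langle\nabla g(x_t),\rho_t\rangle$. By (7), $\Phi_t-\int_0^t\Psi_u\,du$ is a martingale, where

$$\frac\Psi\delta=\sin\theta\,\mathcal Lg+\Big[\cos\theta\,\langle v,\nabla^2g\,w\rangle+\sin\theta\,\big(\langle w,\nabla^2g\,w\rangle-\Delta g\big)\Big]+\sin\theta\;\xi\,\langle s(y)-s(x),\nabla g\rangle.$$

By (6), the last two terms have conditional mean zero given $x_t$. The bracket has $L^2$ norm at most $\sqrt2\,\|\nabla^2g\|$. With (8) and Lemma E.1, we get

$$\mathbb E[\Psi_t\mid x_t]=\delta\sin\theta\,\mathcal Lg(x_t),\qquad\|\Psi_t\|\le\delta\big(1+\sqrt2+\sqrt{110}\big)\sqrt{D(g)}\le13\delta\sqrt{D(g)}.$$

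Let $e_t=\|f(x_t)-f(x_0)\|$, and let $\bar e^2$ be the average of $e_t^2$ over $[0,n\pi]$. The martingale property gives

$$\mathbb E\big[f(x_0)(\Phi_{n\pi}-\Phi_0)\big]=\int_0^{n\pi}\mathbb E\big[f(x_0)\Psi_t\big]\,dt.$$

Since $\mathbb E[\Phi_t\mid x_t]=0$, the left side has size at most $e_{n\pi}\|\nabla g\|$. On the right, replace $f(x_0)$ by $f(x_t)$. The integral becomes $2n\delta\langle f,\mathcal Lg\rangle$, and it changes by at most $13\pi n\delta\,\bar e\sqrt{D(g)}$. Using $\|\nabla g\|^2\le D(g)/\lambda$ and $n\delta\ge\lambda^{-1/2}$, we conclude that

$$\langle f,-\mathcal Lg\rangle\le\big(\tfrac12e_{n\pi}+\tfrac{13\pi}2\bar e\big)\sqrt{D(g)}.$$

Both sides are continuous in the graph norm of $\mathcal L$, so we may take $g=(\lambda-\mathcal L)^{-1}f$. For this choice $\langle f,-\mathcal Lg\rangle=D(g)$. Hence

$$D(g)\le420\,(e_{n\pi}^2+\bar e^2)=3360\,\mathcal E_{K_T}(f).$$

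For $u\ge0$ we have $u/(1+u)\ge\frac12(1-e^{-u})$. The spectral theorem then gives $D(g)\ge\frac12\mathcal E_{P_T}(f)$, which proves the second inequality.

Finally, $K_T=\frac12(I+K')$ for a $p$-invariant kernel $K'$, which is a contraction on $L^2(p)$. Therefore

$$\|K_Tf\|^2\le\tfrac12\big(\|f\|^2+\langle f,K'f\rangle\big)=\|f\|^2-\mathcal E_{K_T}(f).\qquad∎$$

### E.3 Sweeps in finite precision

Let $b=1+\log T$ and $s_j=\hat s(\cdot,b+j)$. Use $s_0(y)$ in place of $s(y)$ in $c$, $V$ and $h$. Define

$$r_0=\delta(s_0(y)-s_0(x)),\qquad r_j=\delta(s_{j-1}(x)-s_j(x))\quad(j\ge1).$$

For each $j$, reflect $w$ along $r_j$ at rate $\langle r_j,w\rangle_+$.

**Exactness.** We have $\sum_jr_j=\delta\nabla V$. So the reversal argument of Appendix B.2 applies, with each reflection labelled by its index $j$.

**Work.** For $j\ge1$, the rate is at most $2e^{1-b-j}\sqrt{\mathcal H}$. For $j=0$, it is at most the value of (5) computed from $s_0$, plus $5\sqrt{\mathcal H}$. The estimates of Appendix B.3 change by terms that are $O(1)$ in $L^2$. From a start with $\chi^2\le1$, the expected work per sweep is therefore

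$$O\Big(\sqrt b+\sum_{j\ge1}e^{-j}\sqrt{b+j}\Big)=O(\sqrt b).$$

**Progress.** In (7), the term $\xi r$ becomes $\sum_j\xi_jr_j$, where $\xi_j=1-2\langle\hat r_j,w\rangle_+^2$. Each summand still has conditional mean zero. The bound on $\|\Psi_t\|$ grows by $O(\delta e^{-b}\|\nabla g\|)=O(\delta\sqrt{D(g)})$.

Theorem 5.1 therefore holds in the finite-precision model with a smaller universal constant. In the original units, the expected work is $O(\sqrt{LTd}\,\log(eLT))$.
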